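\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,hyperref}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Track}{\textsf{Track}}
\newcommand{\TrackNS}{\textsf{Track-NS}}

\title{Tracking Myerson's Auction with Semi-bandit Feedback:\\
The Numbers of Bidders and of Changes Add}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study repeated auctions in which each of $n$ independent bidders changes her value distribution at her own unknown times. The seller has $k$ units per round or, more generally, a matroid constraint of rank at most $k$. The set of attending bidders and the matroid may differ in every round, and the seller learns only the winners' identities, bids and payments. Zhao and Chen showed how to track the best common reserve price from censored bids. We track the revenue-optimal auction of each round. Our polynomial-time algorithm has non-stationary regret $\tO(\sqrt{k(n+S)T})$ over $T$ rounds, where $S$ is the total number of individual changes. Restart-based analyses give at best the product form $\sqrt{knST}$. Changes of attendance or supply are not counted in $S$. If bidder $i$ drifts by $V_i$ in total variation, the same algorithm has regret $\tO(\sqrt{knT}+(kV)^{1/3}T^{2/3})$, where $V=(\sum_i\sqrt{V_i})^2$. It needs neither $S$ nor the $V_i$. The first bound is optimal up to logarithmic factors, even for a seller who sees every bid. So is the second, for every vector $(V_i)$ when $k=1$ and under a balance condition for general $k$.
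\end{abstract}

\section{Introduction}

An advertising platform sells to many bidders whose values it must learn from its own auctions. The data are censored, because a bidder whose value is below the announced reserve price does not bid. The data also become obsolete, because bidders revise their campaigns. Zhao and Chen \cite{ZC} introduced a model with both features. They compete with the best second price auction with a common reserve in each round. Without knowing how much the joint value distribution changes, they obtain regret $\tO(\min\{\sqrt{\mathcal S T},\bar{\mathcal V}^{1/3}T^{2/3}\})$, where $\mathcal S$ is its number of stationary periods and $\bar{\mathcal V}$ is its total variation.

When bidders differ, a common reserve can lose a constant fraction of the available revenue in every round. For independent bidders, the most a truthful auction can earn is the revenue of Myerson's auction \cite{Myerson}. Learning that auction for one item costs regret of order $\sqrt{nT}$, even when nothing changes and all bids are seen \cite{GHZ}. The standard way to handle unknown changes is to detect them and restart \cite{AGO,ZC,WL}. This pays the learning cost once per stationary period, so the best it can promise is $\sqrt{n\mathcal ST}$.

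In a large market that bound is weak, since the joint distribution changes whenever any one bidder does. If each bidder changes once, the bound is $n\sqrt T$, which says nothing until $T\gg n^2$. If bidders come and go from round to round, then $\mathcal S$ and $\bar{\mathcal V}$ are of order $T$. Censoring makes this last case harder, because a bidder who is absent looks the same as a bidder whose value has fallen below her reserve. We therefore ask whether the seller can pay for a change in one bidder without paying to relearn the market.

We show that she can. Let $S$ count the changes of individual bidders. Our algorithm $\TrackNS$ has regret
\[
\tO\big(\sqrt{k(n+S)T}\big)
\]
against the optimal auction of each round, for any sequence of attendance sets and matroids of rank at most $k$ (Section~\ref{sec:alg}). Thus a market in which every bidder changes a constant number of times, and attends whenever she likes, has the same regret rate as a stationary market with fully observed bids. Under gradual drift the regret is $\tO(\sqrt{knT}+(kV)^{1/3}T^{2/3})$, and the second term does not depend on the bidders who stay fixed. The algorithm is parameter-free, runs a truthful auction in each round, and needs no regularity assumption. It also covers position auctions, the setting of the generalized second price auction raised in \cite{ZC}. Section~\ref{sec:lower} gives the lower bounds.

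The proof reduces the auction to $n$ pricing problems. We bound the revenue loss of a whole auction by the pricing errors of the individual bidders, and only errors in the uncensored range enter this bound. We then give each bidder a separate learner that uses only her own purchases. Section~\ref{sec:sketch} outlines the argument, and the appendix contains the complete proofs.

As in \cite{ZC}, the environment is oblivious and bidders bid truthfully in each round. Unlike \cite{ZC}, we assume that values are independent, as Myerson's theory does. Their result for correlated values is therefore not a special case of ours.

\subsection{Related Work}

\textbf{Multi-armed bandit:} With $n$ arms, regret of order $\sqrt{nST}$ is unavoidable even if each change affects only two arms. This follows by concatenating the hard instances of \cite{ACFS}. So local changes do not give an additive bound in general. Our exploration rule is a form of inverse gap weighting \cite{AL,FR}.

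\textbf{Non-stationary MAB:} Optimal regret without knowledge of the number of changes was obtained in \cite{AGO,CLLW}. Wei and Luo \cite{WL} turn an optimistic algorithm with regret $c\sqrt T$ into one with regret $\tO(c\sqrt{\mathcal ST})$. Zhang \cite{Zhang} treats oblivious adversarial bandits. He tests a main learner against subroutines on dyadic intervals, keeps their rounds separate, and doubles the learning rate when the subroutines do well. Our tuning layer has this architecture. We apply it to a base learner that tolerates $n$ changes, and we compare learners by realized revenue.

\textbf{Online auction:} A common reserve is learned from partial feedback in \cite{CGM,CGGG,ZC}. Croissant, Abeille and Calauz\`enes \cite{CAC} track a bidder's monopoly price from uncensored bids under smoothness and hazard rate assumptions. The sample complexity of Myerson's auction was studied in \cite{CR,DHP} and settled up to logarithms in \cite{GHZ}. Our lower bound uses their idea of bidders who each matter with probability about $k/n$. Agarwal et al.\ \cite{AGNZ} learn stationary monotone problems from censored feedback, with regret linear in $n$ and polynomial in the support size. The view of optimal auctions as monopoly pricing is due to Bulow and Roberts \cite{BR}; see also \cite{AFHH}. We know of no earlier regret bound for optimal auctions that is additive in $n$ and $S$, even with full information.

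\textbf{Estimation:} Our estimator combines three known ideas. These are product-limit estimation for truncated data \cite{LB} (see \cite{BMM} for a related use in auctions), splitting the price range into separately estimated intervals \cite{HZW}, and Lepski's choice of window \cite{Lepski}.

\section{Preliminary and Model}

\begin{definition}[Non-stationary Market]
The seller knows the number of bidders $n$, the horizon $T\ge2$ and a bound $k\in[n]$. Before the first round, the environment fixes for each $t\in[T]$ a set $P_t\subseteq[n]$ of attending bidders, a matroid $\cM_t$ on $P_t$ of rank at most $k$, and distributions $\cD_{i,t}$ on $[0,1]$. The values $v_{i,t}\sim\cD_{i,t}$ are independent across bidders and rounds. In round $t$ the seller commits to a dominant-strategy truthful, individually rational auction. The bidders in $P_t$ bid their values, and the winners must form an independent set of $\cM_t$. The learning algorithm then receives the identity, bid and payment of each winner, and nothing else.
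\end{definition}

Selling $k$ identical units is the case of a uniform matroid. The semi-bandit feedback of \cite{ZC} reveals all bids above the reserve, so it contains our feedback.

\begin{definition}[Non-stationary Regret]
Let $\OPT_t$ be the supremum of the expected revenue over Bayesian truthful, individually rational auctions designed with knowledge of $P_t$, $\cM_t$ and $(\cD_{i,t})_i$. The regret is $\sum_t\OPT_t$ minus the expected total revenue of the algorithm.
\end{definition}

We measure non-stationarity bidder by bidder:
\[
S=\sum_{i}\sum_{t=2}^T\I\{\cD_{i,t}\ne\cD_{i,t-1}\},\qquad
V_i=\sum_{t=2}^T\|\cD_{i,t}-\cD_{i,t-1}\|_{\rm TV},\qquad
V=\Big(\sum_i\sqrt{V_i}\Big)^2 .
\]
None of these quantities involves $P_t$ or $\cM_t$. We write $G_{i,t}(x)=\Pr\{v_{i,t}\ge x\}$ and $x_+=\max\{x,0\}$, and we set
\[
\ell=\lceil 8\ln(2nT)\rceil,\qquad \kappa=200\ell^6 .
\]
The notation $\tO$ hides powers of $\ell$.

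Our auctions use a grid $X=\{0,\eta,2\eta,\dots,1\}$, where $1/\eta\le T$ is a power of two. A \emph{price curve} is a nondecreasing map $p:X\to X$ with $p(c)\ge c$. One should think of $p(c)$ as the price offered to a bidder when serving her has opportunity cost $c$. By convention $p(1+\eta)=1+\eta$.

\begin{definition}[Score Auction]
Given price curves $p_i$, the score of bidder $i$ is $\sigma_i=\max\{c\in X:p_i(c)\le v_i\}$, or $-\eta$ if there is no such $c$. Scan the attending bidders with nonnegative scores in decreasing order of score, breaking ties by index. Accept a bidder whenever the accepted set stays independent, and call the resulting set $W(\sigma)$. The \emph{critical score} $C_i(\sigma)$ is the least score in $X$ with which $i$ would be accepted, or $1+\eta$ if there is none. A winner $i$ pays $\theta_i=p_i(C_i(\sigma))$.
\end{definition}

We have $\sigma_i\ge c$ if and only if $v_i\ge p_i(c)$. Hence $i$ wins exactly when $v_i\ge\theta_i$. Since $\theta_i$ does not depend on her bid, the auction is truthful and individually rational. The price $p_i(0)$ is her reserve and may be announced. The seller can choose the curves without knowing $P_t$ or $\cM_t$.

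\section{Algorithm}\label{sec:alg}

The algorithm has two layers. The learner $\Track(\eta)$ follows each bidder separately at exploration rate $\eta$, and $\TrackNS$ finds a suitable $\eta$.

A \emph{block} is a dyadic interval $B=[a_B,b_B)\subseteq[0,1)$ of length at least $\eta$. There are fewer than $2/\eta$ blocks, of at most $\ell$ different lengths. For $x\le y$ in $X$, the maximal blocks inside $[x,y)$ form a partition $\cB(x,y)$ with at most $2\log_2(1/\eta)+2\le\ell$ members. For each bidder and block, $\Track$ estimates the probability that her value reaches $b_B$ given that it reaches $a_B$.

\begin{algorithm}[ht]
\caption{$\Track(\eta)$}
Keep a list of bits, initially empty, for each bidder and block. In each round, do the following separately for every bidder $i\in[n]$.

\smallskip
\textbf{Step 1. Estimate ratios.} For each block $B$, let $\bar\alpha_m$ be the arcsine of the square root of the mean of the last $m$ bits. Start from $\hat\alpha=0$. For $m$ from the length of the list down to $1$, move $\hat\alpha$ to the nearest point of $[\bar\alpha_m-\sqrt{\ell/m},\,\bar\alpha_m+\sqrt{\ell/m}]$. Set $\hat R_B=\cos^2\hat\alpha$ and $\hat R(x,y)=\prod_{B\in\cB(x,y)}\hat R_B$.

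\smallskip
\textbf{Step 2. Choose a price curve.} Draw $U$ uniformly from $(0,1]$, independently for each bidder, and set $\rho=\min\{1,\eta/U\}$. For $c\in X$, let $p_i(c)$ be the least $x\in X$ with $x\ge c$ and
\begin{equation}\label{eq:rule}
x-c\ \ge\ (1-\rho)(y-c)\hat R(x,y)\qquad\text{for all }y\in X,\ y\ge x .
\end{equation}

\textbf{Step 3. Update.} If $i$ wins the score auction with bid $v$ and payment $\theta$, append the bit $\I\{v<b_B\}$ to her list for every block $B$ with $\theta\le a_B\le v$.
\end{algorithm}

Step 2 picks the lowest price that no higher price appears to beat by more than the tolerance $\rho$. The price $x=1$ always satisfies \eqref{eq:rule}. A price that satisfies \eqref{eq:rule} at one cost also does so at every lower cost, because $(1-\rho)\hat R\le1$. So $p_i$ is a price curve.

For an example, take a bidder whose value is $1$ with probability $0.6$ and $1/2$ otherwise, and suppose the estimates are exact and $\eta$ is small. At cost $0$ she is offered a price of at most $1/2$ when $\rho\ge1/6$, which has probability $6\eta$. Suppose now that her purchases at high prices drop by half. If she simply attends half as often, no ratio has changed and there is nothing to relearn. If instead the probability $0.6$ has become $0.3$, the low-price rounds reveal the new ratio, and only her curve needs to be revised.

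A small $\eta$ misses short-lived changes. To find out whether this is happening, $\TrackNS$ occasionally compares its main learner with a faster one. Let $H=\lceil\log_2T\rceil+1$. In an epoch that starts in round $\tau$, the \emph{windows} of scale $j\in\{0,\dots,H-1\}$ are the nonempty sets $[\tau+a2^j,\tau+(a+1)2^j)\cap[T]$ for $a=0,1,\dots$. Windows of different scales are regarded as distinct. For a window $I$ of scale $j$, put
\[
s_I=\sqrt{nk2^j},\qquad \beta_I=20\kappa s_I,\qquad q_I=\eta s_I/n ,
\]
and call $I$ \emph{short} if $q_I\le1$. Let $\langle x\rangle$ be the least integer power of two that is at least $\min\{x,1\}$.

\begin{algorithm}[ht]
\caption{$\TrackNS$}
Set $\eta=\langle\sqrt{n/(kT)}\rangle$. Each epoch starts a fresh \emph{main} copy of $\Track(\eta)$. If $\eta=1$, run it until round $T$. Otherwise do the following in each round $t$.

\smallskip
\textbf{Step 1. Launch challengers.} For each short window $I$ that starts at $t$, with probability $q_I$ activate a \emph{challenger}. This is a fresh copy of $\Track(\langle n/s_I\rangle)$ with a counter $Z_I=0$.

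\smallskip
\textbf{Step 2. Run an auction.} Draw a label $L_t$ uniformly from $\{*,0,\dots,H-1\}$.
If $L_t=*$, run and update the main copy, and subtract the revenue from all active counters.
If $L_t=j$ and a challenger of scale $j$ is active, run and update it, and add the revenue to its counter.
Otherwise run the main copy without updating it.

\smallskip
\textbf{Step 3. Retire challengers.} Retire each challenger that has $|Z_I|\ge\beta_I$ or whose window ends at $t$. Count it as a \emph{success} if $Z_I\ge\beta_I$.

\smallskip
\textbf{Step 4. Adjust the rate.} If the epoch has had at least $N=4Hk\eta^2T/n$ successes, discard all copies, double $\eta$ and start a new epoch.
\end{algorithm}

Each round takes polynomially many arithmetic operations in $n$ and $T$, plus one greedy scan of the matroid. There are at most $H$ epochs, however many changes occur.

\begin{theorem}[Switching Regret]\label{thm:S}
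In every non-stationary market, the regret of $\TrackNS$ is $O\big(\ell^9\sqrt{k(n+S)T}\big)$.
\end{theorem}

\begin{theorem}[Dynamic Regret]\label{thm:V}
In every non-stationary market, the regret of $\TrackNS$ is $O\big(\ell^9(\sqrt{knT}+(kV)^{1/3}T^{2/3})\big)$.
\end{theorem}

In a position auction there are $k$ slots with known click rates $1\ge a_1\ge\dots\ge a_k\ge0$, and bidder $i$ values slot $j$ at $a_jv_i$.

\begin{theorem}[Regret for Position Auctions]\label{thm:pos}
Both bounds also hold against the optimal position auction of each round, with arbitrary attendance. The seller runs a truthful auction that ranks bidders by score. She observes the identities and bids of the at most $k+1$ highest-ranked bidders who meet their reserves.
\end{theorem}

\section{Proof Sketch for the Regret Analysis}\label{sec:sketch}

\subsection{From the Auction to Single Bidders}

Fix a round and drop the index $t$. For a random price curve $p_i$, define the \emph{pricing error} at cost $c\in X$ by
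\[
\epsilon_i(c)=\max_{x\in X,\,x\ge c}(x-c)G_i(x)-\E\big[(p_i(c)-c)\,G_i(p_i(c))\big],
\]
and set $\epsilon_i(1+\eta)=0$.

\begin{lemma}[Decomposition]\label{lem:dec}
Suppose the curves are independent of each other and of the values. Then the expected revenue of the score auction is at least
\[
\OPT-4k\eta-2\ell\sum_{i\in P}\E\Big[\max_{c\ge C_i(\sigma)}\epsilon_i(c)\Big].
\]
\end{lemma}

The restriction to $c\ge C_i$ is essential for us. It means that the only prices that must be nearly optimal are those at or above the bidder's actual threshold, where her value is observed. The proof pairs the optimal winners with the actual winners. It charges each badly mismatched pair to a pricing error, either at the actual critical score or at the critical score in an auxiliary auction in which underrated bidders are promoted.

\subsection{Tracking One Bidder}

\begin{definition}[Segmentation]
A segmentation partitions $[T]$, separately for each bidder, into intervals called segments. Let $\delta_{i,t}$ be the sum of $\|\cD_{i,s}-\cD_{i,s+1}\|_{\rm TV}$ over consecutive rounds $s,s+1$ of bidder $i$'s segment containing $t$. For an interval $I$, let $M_I$ be the number of segments, over all bidders, that meet $I$, and let $\Delta_I=\sum_{t\in I}\sum_i\delta_{i,t}$. Write $M=M_{[T]}$ and $\Delta=\Delta_{[T]}$.
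\end{definition}

The segmentation is arbitrary and is used only in the analysis.

\begin{lemma}[Fixed Rate]\label{lem:track}
If $\Track(\eta)$ is run on a fixed subset of the rounds of an interval $I$, its regret on those rounds is at most $\kappa(k\eta|I|+M_I/\eta+\Delta_I)$.
\end{lemma}

Exploring a bidder costs about $\eta$ times her probability of winning, and these probabilities sum to at most $k$. A price that looks worse than a higher price by a fraction $\lambda$ is still observed with probability at least $\eta/\lambda$. As a result, the remaining pricing error is at most about $1/\eta$ times the expected squared estimation error on the blocks that get updated. These squared errors sum to $\tO(1)$ per segment, whatever the other bidders do.

\subsection{Removing the Parameter}

\begin{lemma}[One Epoch]\label{lem:epoch}
Let $\Phi=\sqrt{kMT}+\Delta$, and condition on the history before an epoch with parameter $\eta$.
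\begin{enumerate}
\item[(a)] The expected regret in the epoch is $O(\ell^8(k\eta T+\Phi))$.
\item[(b)] If $k\eta T\ge\Phi$, another epoch follows with probability at most $1/4$.
\end{enumerate}
\end{lemma}

By Lemma~\ref{lem:track}, a challenger does well on any window that contains at most $n$ changes. So if the main copy has large regret, many challengers succeed and the epoch ends. If $\eta$ is already large enough, few of them can succeed. Summing over epochs gives regret $O(\ell^9\Phi)$ for every segmentation. Theorems~\ref{thm:S} and~\ref{thm:V} correspond to two choices of segmentation.

\section{Lower Bounds for Optimal Auctions in Non-stationary Markets}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Suppose that $k$ identical units are sold, all bidders attend every round, and the seller observes all values after each round.
\begin{enumerate}
\item[(a)] For every $S\ge0$ and every algorithm, some market with at most $S$ changes causes regret at least $\frac1{128}\min\{kT,\sqrt{k(n+S)T}\}$.
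\item[(b)] Let budgets $V_1,\dots,V_n$ satisfy $k\sqrt{V_i}\le2\sum_j\sqrt{V_j}$ for all $i$. For every algorithm, some market within these budgets causes regret at least $\frac1{128}\min\{kT,(kV)^{1/3}T^{2/3}\}$.
\end{enumerate}
\end{theorem}

The condition in (b) holds whenever $k\le2$ or the budgets are equal. Regret never exceeds $kT$, so part (a) matches Theorem~\ref{thm:S}. Part (b), together with the case $S=0$ of (a), matches Theorem~\ref{thm:V}.

In the instance for (a), all bidders share the same possible change times. Taking $S=n(\mathcal S-1)$ shows that a bound stated in terms of the joint count $\mathcal S$ cannot be better than $\min\{kT,\sqrt{kn\mathcal ST}\}$. Theorem~\ref{thm:S} attains this too, since $n+S\le n\mathcal S$.

\section{Conclusion and Further Work}

For independent bidders, the minimax regret of tracking the optimal auction is $\min\{kT,\sqrt{k(n+S)T}\}$ up to logarithmic factors. This rate is unaffected by censoring, by unobserved attendance, by changing supply and by ignorance of $S$. We have not optimized the logarithmic factors, which are large.

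Three questions remain. First, can $S$ be replaced by the number of times the optimal auction itself changes, in the spirit of \cite{SK}? Second, is there an additive bound when the seller sees payments but not winning bids? Third, what can be guaranteed when bidders shade their bids to influence their future prices?

\appendix

\section{Proof of Theorems \ref{thm:S} and \ref{thm:V}}

\subsection{The Decomposition}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
In this proof, $\lfloor\cdot\rfloor$ denotes rounding down to a multiple of $\eta$. Write $W=W(\sigma)$ and $C_i=C_i(\sigma)$.

\textbf{Part 1: virtual values.} Generate the values from independent uniform variables $U_i$, so that $v_i\ge x$ if and only if $U_i\le G_i(x)$. Let $\Psi_i$ be the least concave function on $[0,1]$ with $\Psi_i(0)=0$ and $\Psi_i(G_i(x))\ge xG_i(x)$ for all $x\in X$. It is piecewise linear. Put $\phi_i=\Psi_i'(U_i)\le1$, so that $\E[\phi_i\I\{U_i\le q\}]=\Psi_i(q)$. Let $O$ be an independent set maximizing $\phi(O)=\sum_{i\in O}\phi_i$.

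For $x\in[0,1]$ and $q\le G_i(x)$, concavity gives $\Psi_i(q)\ge\lfloor x\rfloor q$. So a posted price $x$, with either rule for ties, earns at most $\E[(\phi_i+\eta)\I\{i\text{ buys}\}]$. We use Myerson's payment identity \cite{Myerson} in the following form. In a Bayesian truthful, individually rational auction, each bidder's interim allocation rule is a mixture of threshold rules, and her expected payment is at most that under the same mixture of posted prices. Therefore
\begin{equation}\label{eq:opt}
\OPT\le\E[\phi(O)]+k\eta .
\end{equation}

For $c\in X\cup\{1+\eta\}$, define the nonnegative quantities
\[
r_i(c)=(\phi_i-c)_+-(\phi_i-c)\I\{\sigma_i\ge c\},\qquad
\iota_i(c)=\E\big[\Psi_i(G_i(p_i(c)))-p_i(c)G_i(p_i(c))\big].
\]
For $c\in X$ we have $\E(\phi_i-c)_+=\max_q(\Psi_i(q)-cq)=\max_{x\in X,x\ge c}(x-c)G_i(x)$. Hence
\begin{equation}\label{eq:eps}
\epsilon_i(c)=\E[r_i(c)]+\iota_i(c),
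\end{equation}
and all three terms vanish at $c=1+\eta$. Since $C_i$ is independent of $(p_i,U_i)$, the expected revenue equals
\begin{equation}\label{eq:rev}
\E[\phi(W)]-\sum_i\E[\iota_i(C_i)].
\end{equation}

\textbf{Part 2: pairing.} Consider any score vector $z$ whose entries are multiples of $\eta$ and at most $1$. A bidder with $z_i\ge0$ is accepted exactly when she is not spanned by the bidders scanned before her. This gives the following facts for $c\in X$.
\begin{enumerate}
\item[(M1)] $i\in W(z)$ if and only if $z_i\ge C_i(z)$, and $C_i(z)$ is a nondecreasing function of $z_{-i}$.
\item[(M2)] If $\{j\ne i:z_j\ge c\}$ spans $i$, then $C_i(z)\ge c$. If it does not, then $C_i(z)\le c$.
\item[(M3)] $\{j\in W(z):z_j\ge c\}$ spans $\{j:z_j\ge c\}$.
\end{enumerate}
Pair each $o\in O\setminus W$ that is spanned by $W$ with a distinct $w\in W\setminus O$ on the unique circuit in $W\cup\{o\}$. Hall's condition holds for this pairing. Indeed, if a set $A$ of such elements has neighborhood $A'$, then the independent set $A\cup(O\cap W)$ is spanned by $A'\cup(O\cap W)$, so $|A|\le|A'|$.

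An element $o\in O\setminus W$ that is not spanned by $W$ has $C_o=0$ by (M2) and (M3), so $\phi_o\le r_o(C_o)$. Each $w\in W$ has $r_w(C_w)=(C_w-\phi_w)_+\ge(-\phi_w)_+$. Writing $d(o,w)=\phi_o-(\phi_w)_+\le1$, we obtain
\begin{equation}\label{eq:pairs}
\phi(O)-\phi(W)\le\sum_{\rm pairs}d(o,w)+\sum_ir_i(C_i).
\end{equation}

\textbf{Part 3: counting mismatched pairs.} Fix $\lambda\in\{\eta,2\eta,4\eta,\dots,1/2\}$. Define promoted scores $z_i=\max\{\sigma_i,\lfloor\phi_i\rfloor-\lambda\}$ and let $C_i^\lambda=C_i(z)$. Then $C_i^\lambda\ge C_i$, and $C_i^\lambda$ is independent of $(p_i,U_i)$. We claim that
\begin{equation}\label{eq:count}
\lambda\cdot\#\{\text{pairs with }d\ge3\lambda\}\le\sum_i\big(2r_i(C_i)+r_i(C_i^\lambda)\big).
\end{equation}
Let $Q=\{i\notin W:\phi_i\ge C_i+\lambda\}$, so that $\lambda|Q|\le\sum_ir_i(C_i)$. If $i\in W(z)\setminus W$, then $z_i\ge C_i^\lambda\ge C_i>\sigma_i$, which forces $i\in Q$. Also $|W(z)|\ge|W|$ by (M3). Hence $|W\setminus W(z)|\le|Q|$, and at most $2|Q|$ pairs have $o\in Q$ or $w\notin W(z)$.

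Take any other pair with $d\ge3\lambda$, and let $c=\lfloor\phi_o\rfloor-\lambda\in X$. Since $o\notin Q$, we have $c<C_o$. By (M2) and (M3), $o$ is spanned by $\{j\in W:\sigma_j\ge c\}$. Thus every member of its circuit other than $o$ has $z_j\ge\sigma_j\ge c$, and $z_o\ge c$ as well. The bidder $w$ lies on this circuit, so (M2) gives
\[
C_w^\lambda\ge c\ge\phi_o-2\lambda\ge\phi_w+\lambda .
\]
Since $w\in W(z)$, we have $z_w\ge C_w^\lambda>\phi_w$, and so $z_w=\sigma_w$. Therefore $r_w(C_w^\lambda)=C_w^\lambda-\phi_w\ge\lambda$. This proves \eqref{eq:count}.

Every $d\le1$ satisfies $d\le3\eta+\sum_\lambda3\lambda\I\{d\ge3\lambda\}$, and there are at most $k$ pairs. By \eqref{eq:opt}, \eqref{eq:rev}, \eqref{eq:pairs} and \eqref{eq:count}, the revenue falls short of $\OPT$ by at most
\[
4k\eta+\sum_i\E[r_i(C_i)+\iota_i(C_i)]+3\sum_\lambda\sum_i\E[2r_i(C_i)+r_i(C_i^\lambda)].
\]
In each term, condition on the bidders other than $i$ and apply \eqref{eq:eps}. The total is at most $4k\eta+(1+9\log_2(1/\eta))\sum_i\E\max_{c\ge C_i}\epsilon_i(c)$, and $1+9\log_2T\le2\ell$.
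\end{proof}

\subsection{Regret at a Fixed Rate}

Fix a bidder and one of her segments, and drop the index $i$. Let $\delta$ be the variation within the segment, and put $\gamma=\min\{1,2\delta+1/(nT)\}$. We first replace the distributions in the segment by a single reference.

\begin{lemma}\label{lem:ref}
There is a nonincreasing $G:X\to[\gamma,1]$ with the following properties. Put $R_B=G(b_B)/G(a_B)$, $h_B=1-R_B$ and $h'_B=h_B+\gamma/G(a_B)\le1$. For every round $t$ of the segment and every block $B$:
\begin{enumerate}
\item[(i)] $G_t\le G\le G_t+\gamma$ on $X$;
\item[(ii)] if $G_t(a_B)>0$, then $h_B\le1-G_t(b_B)/G_t(a_B)\le h'_B$;
\item[(iii)] if $h_B>0$, then $G(a_B)\le2G_t(a_B)$.
\end{enumerate}
Moreover, $\sum_B(h_B+\eta)\le2\ell^2$.
\end{lemma}

\begin{proof}
For $x\in X$, let $f_t(x)=G_t(x)-G_t(x+\eta)$, and let $f(x)$ be the minimum of $f_t(x)$ over the segment. If $t_0$ is the first round of the segment, then $f_{t_0}(x)-f(x)\le\sum_s(f_s(x)-f_{s+1}(x))_+$, where the sum is over consecutive rounds of the segment. Summing over $x$ gives $\sum_xf(x)\ge1-\delta$. So $G^0(x)=1-\sum_{y<x}f(y)$ satisfies $G_t\le G^0\le G_t+\delta$. Set $G=\max\{G^0,\gamma\}$, which satisfies (i).

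Write $B=[a,b)$. The first inequality in (ii) follows from $G(a)\ge G_t(a)$ and
\[
G(a)-G(b)\le G^0(a)-G^0(b)\le G_t(a)-G_t(b).
\]
The second follows from $G_t(b)/G_t(a)\ge(G(b)-\gamma)/G(a)=1-h'_B\ge0$. If $h_B>0$, then $G(a)=G^0(a)>\gamma$. In that case $\gamma<1$, so $G(a)>2\delta$ and $G_t(a)\ge G(a)-\delta\ge G(a)/2$.

Finally, $h_B\le\ln(G(a)/G(b))$. So the $h_B$ of the blocks of any one length sum to at most $\ln(1/\gamma)\le\ell$. Hence $\sum_B(h_B+\eta)\le\ell^2+2\le 2\ell^2$.
\end{proof}

Let $\alpha_B=\arcsin\sqrt{h_B}$ and $\alpha'_B=\arcsin\sqrt{h'_B}$.

\begin{definition}[Accurate Lists]
The event $\cN_t$ is the following. For every bidder, segment and block $B$, every run of $m$ consecutive bits recorded in that segment before round $t$ has a mean $\bar h$ with
\[
\alpha_B-\sqrt{\ell/m}\le\arcsin\sqrt{\bar h}\le\alpha'_B+\sqrt{\ell/m}.
\]
\end{definition}

For a round $t$ of the segment, let $N_B$ be the number of bits recorded for $B$ in the segment before $t$. Put $e_B=\sqrt{8\ell/(N_B+1)}$.

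\begin{lemma}\label{lem:est}
We have $\Pr\{\lnot\cN_t\}\le1/(nT)$. On $\cN_t$, the estimates in round $t$ satisfy, for every block $B$ and every $\mu\in(0,1)$,
\begin{align}
(1-\mu)\hat R_B-R_B&\le e_B^2h_B/\mu,\label{eq:over}\\
R_B-\hat R_B&\le\eta+2\gamma/G(a_B)+2e_B^2(h_B+\eta)/\eta.\label{eq:under}
\end{align}
\end{lemma}

\begin{proof}
A bit is recorded exactly when the bidder attends and $\theta\le a_B\le v$, and $\theta$ is independent of $v$. By Lemma~\ref{lem:ref}(ii), each bit therefore has conditional mean in $[h_B,h'_B]$ given the earlier bits.

Fix a starting round and a number $m$. Take the next $m$ bits in the segment, padded with independent Bernoulli$(h_B)$ bits if there are too few. The Chernoff bound needs only bounds on conditional means. It shows that the mean is at most $z\le h_B$ with probability at most $e^{-m\,{\rm kl}(z,h_B)}$, and at least $z\ge h'_B$ with probability at most $e^{-m\,{\rm kl}(z,h'_B)}$. Here ${\rm kl}$ is the Bernoulli relative entropy. By Jensen's inequality,
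\[
{\rm kl}(\sin^2x,\sin^2y)\ge-2\ln\cos(x-y)\ge(x-y)^2\qquad\text{for }x,y\in[0,\pi/2].
\]
So each run fails with probability at most $2e^{-\ell}$. A union bound over bidders, blocks, starting rounds and $m$ gives $4nT^3e^{-\ell}\le1/(nT)$.

On $\cN_t$, each interval with $m\le N_B$ in Step 1 of $\Track$ meets $[\alpha_B,\alpha'_B]$. After the move for $m=N_B$, the point $\hat\alpha$ is within $2\sqrt{\ell/N_B}\le e_B$ of $[\alpha_B,\alpha'_B]$. Each later move goes toward a point of $[\alpha_B,\alpha'_B]$ without passing it. Hence
\[
\alpha_B-e_B\le\hat\alpha\le\alpha'_B+e_B .
\]
This also holds when $N_B=0$, because $\hat\alpha$ always lies in $[0,\pi/2]$.

The lower bound on $\hat\alpha$ gives $\cos\hat\alpha\le\cos\alpha_B+e_B\sin\alpha_B$. Then \eqref{eq:over} follows from $(1-\mu)(x+y)^2\le x^2+y^2/\mu$. With $g=\gamma/G(a_B)$, the upper bound gives
\[
1-\hat R_B\le\big(\sqrt{h_B+g}+e_B\big)^2\le h_B+g+2e_B\sqrt{h_B}+2e_B\sqrt g+e_B^2 .
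\]
Now \eqref{eq:under} follows from $2e_B\sqrt{h_B}\le\eta+e_B^2h_B/\eta$ and $2e_B\sqrt g\le g+e_B^2$.
\end{proof}

\begin{lemma}\label{lem:price}
Fix a history in $\cN_t$ and a critical score $C\in X$, and let $\theta=p(C)$. Let $\pi=\E[G_t(\theta)]$ be the bidder's probability of winning. Let $\omega_B=\Pr\{\theta\le a_B\}G_t(a_B)$ be the probability that a bit is recorded for $B$. Then, for every $c\ge C$,
\[
\epsilon(c)\le2\ell\eta\pi+5\ell\gamma+\frac{4\ell}{\eta}\sum_B\omega_Be_B^2(h_B+\eta).
\]
\end{lemma}

\begin{proof}
We may assume $c\in X$. For $x\in X$ with $x\ge c$, let $u(x)=(x-c)G(x)$, and let $x_0$ maximize $u$. By Lemma~\ref{lem:ref}(i),
\begin{equation}\label{eq:u}
\epsilon(c)\le\gamma+u(x_0)-\E[u(p(c))].
\end{equation}
We use the following telescoping identity, valid for any numbers $\tilde R_B\in[0,1]$. The sums and products range over $\cB(x,y)$.
\begin{equation}\label{eq:tel}
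G(x)\prod_B\tilde R_B-G(y)=\sum_BG(a_B)(\tilde R_B-R_B)\prod_{B'\text{ to the right of }B}\tilde R_{B'} .
\end{equation}

Let $\lambda(x)$ be the least $\rho\in[0,1]$ for which $x$ satisfies \eqref{eq:rule} at cost $c$. Build a sequence $x_0<x_1<\cdots$ as follows. While $\lambda_j:=\lambda(x_j)>\eta$, choose $x_{j+1}>x_j$ for which the constraint is tight:
\[
x_j-c=(1-\lambda_j)(x_{j+1}-c)\hat R(x_j,x_{j+1}).
\]
The sequence ends at some $y$ with $\lambda(y)\le\eta$, and it does not depend on $\rho$. Since $\rho\ge\eta$, we always have $\theta\le p(c)\le y$.

\textbf{From $x_0$ up to $y$.} For step $j$, take $\tilde R_B=(1-\lambda_j/\ell)\hat R_B$. There are at most $\ell$ blocks, so $\prod_B\tilde R_B\ge(1-\lambda_j)\hat R(x_j,x_{j+1})$. By \eqref{eq:tel} and \eqref{eq:over},
\[
u(x_j)-u(x_{j+1})\le\frac{\ell}{\lambda_j}\sum_{B\in\cB(x_j,x_{j+1})}G(a_B)e_B^2h_B .
\]
The event $\rho\ge\lambda_j$ has probability $\eta/\lambda_j$ and implies $\theta\le p(c)\le x_j$. So by Lemma~\ref{lem:ref}(iii), each of these blocks with $h_B>0$ has $\omega_B\ge\eta G(a_B)/(2\lambda_j)$. Different steps use different blocks. Hence
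\begin{equation}\label{eq:up}
u(x_0)-u(y)\le\frac{2\ell}\eta\sum_B\omega_Be_B^2h_B .
\end{equation}

\textbf{From $y$ down to $p(c)$.} The price $x=p(c)$ satisfies \eqref{eq:rule}. Using \eqref{eq:tel} with $\tilde R_B=\hat R_B$,
\[
u(y)-u(x)\le\rho\,u(y)+\big(G(y)-G(x)\hat R(x,y)\big)_+
\le\rho\,u(y)+\sum_{B\in\cB(x,y)}G(a_B)(R_B-\hat R_B)_+ .
\]
We have $u(y)\le G_t(y)+\gamma\le\pi+\gamma$ and $\E\rho=\eta(1+\ln(1/\eta))\le\min\{1,\ell\eta\}$. Each block in the sum has $a_B\ge\theta$. By Lemma~\ref{lem:ref}(i) and \eqref{eq:under}, its term is at most
\[
\gamma+G_t(a_B)(R_B-\hat R_B)_+\le3\gamma+\eta G_t(\theta)+\frac2\eta\,\I\{\theta\le a_B\}G_t(a_B)e_B^2(h_B+\eta).
\]
Taking the expectation over $\rho$ gives
\[
u(y)-\E[u(p(c))]\le2\ell\eta\pi+(3\ell+1)\gamma+\frac2\eta\sum_B\omega_Be_B^2(h_B+\eta).
\]
Together with \eqref{eq:u} and \eqref{eq:up}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
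The rounds in which $\cN_t$ fails contribute at most $kT/(nT)\le1$. In any other round, condition on the past. The curves are then independent, so Lemma~\ref{lem:dec} applies. Apply Lemma~\ref{lem:price} to each attending bidder, conditionally on $C_i$. A bidder with $C_i=1+\eta$ contributes nothing.

We sum the three terms of Lemma~\ref{lem:price}. In each round, the expectations of $\pi$ sum to at most $k$. The values of $\gamma$, over all bidders and rounds, sum to at most $2\Delta_I+1$. For a fixed bidder, segment and block,
\[
\E\sum_t\omega_Be_B^2=\E\sum_t\I\{\text{a bit is recorded for $B$ in round }t\}\frac{8\ell}{N_B+1}\le8\ell(1+\ln T)\le8\ell^2 .
\]
The $h_B$ are deterministic and $\sum_B(h_B+\eta)\le2\ell^2$. So the third term totals at most $64\ell^5/\eta$ per segment. The regret is therefore at most
\[
1+4k\eta|I|+2\ell\big(2\ell k\eta|I|+5\ell(2\Delta_I+1)+64\ell^5M_I/\eta\big)\le\kappa(k\eta|I|+M_I/\eta+\Delta_I).\qedhere
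\]
\end{proof}

\subsection{Regret in One Epoch}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Both claims are trivial if $\eta=1$. Otherwise $\nu:=k\eta^2T/n\ge1$ and $N=4H\nu$. Let $\Lambda=H+1$ be the number of labels. Scale $j$ has at most $2T/2^j$ windows, so there are at most $4T$ windows in all.

\textbf{Part 1: an extended run.} For the analysis, let the main copy continue until round $T$, updating in the rounds labeled $*$. Let every short window $I$, say of scale $j$, have a challenger that runs through all of $I$ and updates in the rounds labeled $j$. It does so whether or not it was activated or retired. In each round, every copy draws its own tolerances and faces the same values. Each copy agrees with its real counterpart as long as the latter is in use, and the extended run does not depend on the activation coins.

Let $Y_t$ and $Y_t^I$ be the revenues of the auctions proposed by the main copy and by the challenger of $I$. Let $g_t=\OPT_t-\E[Y_t\mid\text{past}]$ and $g_t^I=\OPT_t-\E[Y^I_t\mid\text{past}]$. All four quantities lie in $[0,k]$. Put $\Gamma_I=\sum_{t\in I}g_t$. With sums over $s\in I$, $s\le t$, the extended counter is
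\begin{equation}\label{eq:Z}
Z_I(t)=\sum_s\big(Y_s^I\I\{L_s=j\}-Y_s\I\{L_s=*\}\big)
=\frac1\Lambda\sum_sg_s-\sum_sg_s^I\I\{L_s=j\}+\xi_I(t).
\end{equation}
Here $\xi_I$ is a martingale, and each increment lies in a predictable interval of length $3k$. Call $I$ \emph{noisy} if $\max_t|\xi_I(t)|\ge\beta_I/4$. By the maximal Azuma--Hoeffding inequality and $k\le n$, this has probability at most $2e^{-5\kappa^2}$. Hence
\begin{equation}\label{eq:noise}
\sum_I\Pr\{I\text{ is noisy}\}\le1/2 .
\end{equation}
Let $A_I$ be the event that the coin of $I$ calls for activation and that $Z_I$ first leaves $(-\beta_I,\beta_I)$ upward.

\textbf{Part 2: proof of (b).} The label $L_t$ is independent of $g_t$. Given the labels, the main copy is a run of $\Track(\eta)$ on a fixed set of rounds. If $k\eta T\ge\Phi$, then $M/\eta\le\sqrt{kMT}$, and Lemma~\ref{lem:track} gives
\[
\E\sum_tg_t=\Lambda\,\E\sum_tg_t\I\{L_t=*\}\le\Lambda\kappa(k\eta T+\Phi)\le2\Lambda\kappa k\eta T .
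\]
If $A_I$ occurs and $I$ is not noisy, then \eqref{eq:Z} gives $\Gamma_I\ge\frac34\Lambda\beta_I=15\Lambda\kappa s_I$. By Markov's inequality, the expected number of successes is at most
\[
\frac12+\sum_I\frac{q_I\,\E\Gamma_I}{15\Lambda\kappa s_I}
\le\frac12+\frac{\eta H}{15n\Lambda\kappa}\,\E\sum_tg_t\le\frac12+\frac{2H\nu}{15}\le\frac N4 .
\]
A second application of Markov's inequality proves (b).

\textbf{Part 3: the cost of challengers.} Given the past and the coins tossed so far, the expected regret of a round $t$ in the epoch is
\[
g_t+\frac1\Lambda\sum_{I\text{ active}}(g_t^I-g_t).
\]
The contribution of an active $I$ is minus the expected increment of $Z_I$. A real counter never falls below $-\beta_I-k\ge-2\beta_I$. By optional stopping, the challengers add at most
\[
\sum_I2q_I\beta_I\le80H\kappa k\eta T
\]
to the expected regret, where we used $q_Is_I=k\eta2^j$. It remains to bound the expected sum of $g_t$ over the epoch.

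\textbf{Part 4: the regret of the main copy.} Call $I$ \emph{heavy} if $\Gamma_I\ge2\Lambda\beta_I$. Let $F_I$ be the event that $I$ is heavy and starts within the epoch. No window of scale $0$ is heavy, so the epoch is covered by maximal non-heavy windows that start within it. Each of these is either the single window of the top scale, which has $s_I\le2\Phi$, or one of at most two children of a window for which $F_I$ holds. Therefore
\begin{equation}\label{eq:cover}
\sum_{t\in\text{epoch}}g_t\le40\Lambda\kappa\Big(2\Phi+2\sum_Is_I\I\{F_I\}\Big).
\end{equation}

Call $I$ \emph{calm} if it is short, $M_I\le2n$ and $\Delta_I\le s_I$. At a fixed scale $j$, the windows that are not calm contribute to $\sum_Is_I$ as follows.
\begin{itemize}
\item Those that are not short contribute at most $(2T/2^j)s_I=2Tnk/s_I\le2k\eta T$.
\item If $M_I>2n$, more than $n$ segments start in $I$. The number of such windows is at most $\min\{M/n,2T/2^j\}\le\sqrt{2MT/(n2^j)}$, so they contribute at most $\sqrt{2kMT}$.
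\item Those with $\Delta_I>s_I$ contribute at most $\Delta$.
\end{itemize}
Over all scales, this is at most $2H(k\eta T+\Phi)$.

Now fix a calm window $I$ of scale $j$. Condition on everything before $I$, on all labels, and on the values and the main copy's tolerances in the rounds labeled $*$. This determines $F_I$. The challenger is then a fresh run on the fixed set of rounds of $I$ labeled $j$, and the values in those rounds are unaffected by the conditioning. If $s_I\ge n$, its parameter lies in $[n/s_I,2n/s_I]$, and Lemma~\ref{lem:track} bounds its regret by $5\kappa s_I=\beta_I/4$. If $s_I<n$, its regret is at most $k2^j\le s_I\le\beta_I/4$. So, with conditional probability at least $1/2$,
\[
\sum_{s\in I}g_s^I\I\{L_s=j\}\le\beta_I/2 .
\]
Suppose this holds and $I$ is heavy and not noisy. By \eqref{eq:Z}, the counter stays above $-\beta_I$ throughout $I$ and ends above $\beta_I$. The coin of $I$ is independent of all these events. Hence
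\[
\Pr\{A_I\cap F_I\}\ge q_I\big(\tfrac12\Pr\{F_I\}-\Pr\{I\text{ is noisy}\}\big).
\]
At most $N+H$ windows satisfy $A_I\cap F_I$. Indeed, those that end before the last round of the epoch are real successes, of which there are fewer than $N$, and at most $H$ windows contain the last round. Using \eqref{eq:noise} and $s_I=nq_I/\eta$,
\[
\sum_{I\text{ calm}}s_I\Pr\{F_I\}\le\frac n\eta\big(2(N+H)+1\big)\le11Hk\eta T .
\]
So the expectation of \eqref{eq:cover} is $O(\Lambda\kappa H(k\eta T+\Phi))$. With Part 3, this proves (a).
\end{proof}

\subsection{Switching Regret and Dynamic Regret}

Fix any segmentation. At most $H$ epochs have $k\eta T<\Phi$, and each costs $O(\ell^8\Phi)$ by Lemma~\ref{lem:epoch}(a). The first parameter with $k\eta T\ge\Phi$, if there is one, satisfies $k\eta T\le2\Phi$. This is also true when it is the initial parameter, because $M\ge n$. By Lemma~\ref{lem:epoch}(b), the $j$-th epoch after that one is reached with probability at most $4^{-j}$, and it costs $O(\ell^82^j\Phi)$. The regret of $\TrackNS$ is therefore
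\begin{equation}\label{eq:general}
O\big(\ell^9(\sqrt{kMT}+\Delta)\big)\qquad\text{for every segmentation.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:S}]
Cut each bidder's rounds at her own changes. Then $M=n+S$ and $\Delta=0$ in \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:V}]
If $V=0$, apply Theorem~\ref{thm:S}. Otherwise let $z=(T\sqrt V/k)^{1/3}$ and $m_i=1+\lfloor z\sqrt{V_i}\rfloor$. Give bidder $i$ at most $m_i$ segments, each of length at most $\lceil T/m_i\rceil$. If $m_i\le T$, she contributes at most $2TV_i/m_i\le2T\sqrt{V_i}/z$ to $\Delta$. If $m_i>T$, her segments are single rounds and she contributes nothing. Thus $M\le n+z\sqrt V$ and $\Delta\le2T\sqrt V/z$, which gives
\[
\sqrt{kMT}+\Delta\le\sqrt{knT}+3(kV)^{1/3}T^{2/3}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:pos}}

Put $a_0=1$ and $a_{k+1}=0$. Let $J\in\{0,\dots,k\}$ satisfy $\Pr\{J=j\}=a_j-a_{j+1}$, so that $\Pr\{J\ge j\}=a_j$.

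Given the curves chosen by $\TrackNS$, assign slot $j$ to the $j$-th ranked bidder with a nonnegative score. Charge each bidder the expectation over $J$ of her payment in the $J$-unit score auction. Click rates and payments are then averages of the allocations and payments of truthful auctions, so this auction is truthful and individually rational.

By Myerson's theorem \cite{Myerson,Hartline}, the optimal revenue in a single-parameter environment with independent values is the expected maximum of the ironed virtual surplus. For the slots this is $\E\sum_ja_j(\bar\phi_{(j)})_+$, where $\bar\phi_{(j)}$ is the $j$-th largest ironed virtual value of an attending bidder and missing terms are zero. This equals the expectation over $J$ of the optimal $J$-unit revenue.

After round $t$, draw an independent copy $J_t$ of $J$, and give $\TrackNS$ the outcome of the $J_t$-unit score auction. The observed bids determine this outcome. Since $J_t$ is independent of the curves of round $t$, our regret equals the expected regret of $\TrackNS$ in the market with $J_t$ units in round $t$. Conditionally on $(J_t)_t$ that market is fixed in advance, so Theorems~\ref{thm:S} and~\ref{thm:V} apply.\qed

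\section{Proof of Theorem \ref{thm:lower} (Lower Bound)}

Choose $\varepsilon\in(0,1/4]$, numbers $q_i\in[0,1]$ with $\sum_iq_i=k/2$, and integers $m_i\ge1$, such that
\begin{equation}\label{eq:lb}
\varepsilon^2q_iT/m_i\le1/16\qquad\text{for all }i .
\end{equation}
Split the rounds of bidder $i$ into at most $m_i$ intervals of length at most $\lceil T/m_i\rceil$. Give each interval an independent uniform sign $s\in\{-1,1\}$. In that interval her value is $1/2$ with probability $q_i(1+s\varepsilon)/2$, is $1$ with probability $q_i(1-s\varepsilon)/2$, and is $0$ otherwise. The two possible distributions are at total variation distance $q_i\varepsilon$, and their relative entropy is at most $4q_i\varepsilon^2$. We show that the regret, averaged over the signs, is at least $\varepsilon kT/32$.

Let $y(v)$ be a bidder's interim probability of winning with value $v$. Individual rationality bounds her payment by $0$ at value $0$ and by $y(1/2)/2$ at value $1/2$. Truthfulness then bounds it by $y(1)-y(1/2)/2$ at value $1$. So the revenue is at most the expected sum of $\psi_i(v_i)$ over the winners, where
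\[
\psi_i(0)=0,\qquad\psi_i(1/2)=\frac{s\varepsilon}{1+s\varepsilon},\qquad\psi_i(1)=1 .
\]
Equality holds for the auction that serves the at most $k$ bidders with the largest positive $\psi_i$ and charges each winner her least winning value in $\{1/2,1\}$. This auction maximizes the sum for every profile of values.

Say that the seller \emph{errs} on a bidder with value $1/2$ if she serves her when $s=-1$ or does not serve her when $s=1$. When at most $k$ values are nonzero, each error lowers the sum by $|\psi_i(1/2)|$. Let $E_i$ be the event that fewer than $k$ other bidders have nonzero values. By Markov's inequality $\Pr\{E_i\}\ge1/2$. For both signs, $\Pr\{v_i=1/2\}\,|\psi_i(1/2)|=q_i\varepsilon/2$.

Given $v_i=1/2$ and $E_i$, the decision about bidder $i$ is a test of her current sign. The only data that depend on this sign are her at most $T/m_i$ earlier values in the interval. By \eqref{eq:lb}, their relative entropy is at most $1/4$. By Pinsker's inequality, the two error probabilities average at least $1/4$. So the average regret in each round is at least
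\[
\sum_i\frac{q_i\varepsilon}2\cdot\frac12\cdot\frac14=\frac{\varepsilon k}{32},
\]
and some choice of signs causes total regret at least $\varepsilon kT/32$.

For (a), take
\[
q_i=\frac k{2n},\qquad m_i=1+\lfloor S/n\rfloor\ge\frac{n+S}{2n},\qquad\varepsilon=\frac14\min\Big\{1,\sqrt{\frac{n+S}{kT}}\Big\}.
\]
Then \eqref{eq:lb} holds and there are at most $S$ changes.

For (b), we may assume $V>0$. Take
\[
q_i=\frac k2\sqrt{V_i/V}\le1,\qquad\varepsilon=\frac14\min\Big\{1,\Big(\frac V{k^2T}\Big)^{1/3}\Big\},\qquad m_i=1+\Big\lfloor\frac{V_i}{q_i\varepsilon}\Big\rfloor,
\]
with $m_i=1$ if $V_i=0$. The variation of bidder $i$ is at most $(m_i-1)q_i\varepsilon\le V_i$. Also $\varepsilon^2q_iT/m_i\le\varepsilon^3k^2T/(4V)\le1/16$, so \eqref{eq:lb} holds. In both cases $\varepsilon kT/32$ is the stated bound.\qed

\end{document}
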